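# The number of calls needed in Lagrange random variate generation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The branching process method generates the total progeny of $k$ ancestors by repeatedly calling a generator for sums of offspring variables. If the offspring mean is $m<1$, it uses $O(\log k/(1-m))$ calls on average. We study all algorithms that see the offspring law only through such calls. For a fixed total variation error and a fixed bound on $m$ below one, the optimal worst-case expected number of calls is $\Theta(\log\log k)$. The upper bound also holds for all $m\le1$ when the probability of no offspring is at least $1/k$. Exact generators need $\Omega(\log k/\log\log k)$ calls in the worst case. On the laws with $m\le(\log k)^{-1/2}$, this shows that the branching process method is optimal among exact generators, up to a constant factor.

## 1. Generators for Lagrange distributions.

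This note asks how far the branching process method of Devroye (1992) can be improved by algorithms that use the same primitive.

Let $f$ be the generating function of an offspring variable $X$ with mean $m$. We call $f$ *admissible* if $f(0)>0$ and $m\le1$, and write $\mathcal F(\mu)$ for the admissible laws with $m\le\mu$. The total size $N_k$ of a Galton-Watson process with $k$ ancestors has the $(f,s^k)$ generalized Lagrange distribution of Consul and Shenton (1972). It is a sum of $k$ independent copies of $N_1$, whose generating function is the unique solution $u\in[0,1]$ of $u=sf(u)$. If $S_n=X_1+\dots+X_n$ is a sum of independent copies of $X$, we may take $N_k=\min\{n:n-S_n=k\}$. We will use Lagrange's formula in the form (Dwass, 1969)

$$\frac1n\,P\{n-S_n=x\}=\frac1x\,P\{N_x=n\},\qquad x,n\ge1.\tag{1}$$

A *call at $n$* returns a fresh copy of $S_n$. A *generator* is a randomized algorithm that knows $k$, makes adaptively chosen calls, and almost surely returns an integer. It has no other access to $f$, and only calls are counted. Its *error* is the total variation distance $d(\cdot,\cdot)$ between its output and $N_k$.

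The branching process method is an exact generator that makes one call per generation. For $m<1$, the proof of Property 6 in Devroye (1992) bounds its expected number of calls by

$$1+\frac{\log k}{\log(1/m)}+\frac1{1-m}.\tag{2}$$

For $m=1$ and finite variance, the expectation is infinite. Our results are as follows.

**THEOREM 1.** *There is a generator that, given $k\ge1$ and $\varepsilon\in(0,1/2]$, has error at most $\varepsilon$ for every admissible $f$. Its expected number of calls is at most an absolute constant times*
$$\log\log\frac{16k}{f(0)}+\log\frac1\varepsilon .$$

**THEOREM 2.** *As $k\to\infty$, for every generator there is an $f\in\mathcal F((\log k)^{-1/2})$ such that*
$$\text{error}+P\Big\{\text{more than }\tfrac1{20}\log\log k\text{ calls}\Big\}\ge1-o(1).$$

**THEOREM 3.** *As $k\to\infty$, there is an $f\in\mathcal F((\log k)^{-1/2})$ on which every generator that is exact on this whole class makes more than $\log k/(50\log\log k)$ calls with probability $1-o(1)$.*

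The $o(1)$ terms do not depend on the generator. The hard laws depend on $k$.

Fix $\mu,\varepsilon\in(0,1)$. Since $f(0)\ge1-m$, Theorems 1 and 2 show that error $\varepsilon$ on $\mathcal F(\mu)$ costs $\Theta(\log\log k)$ expected calls in the worst case. The same holds on the class of all admissible laws with $f(0)\ge1/k$. By (2) and Theorem 3, an exact generator can improve the worst case of the branching process method by at most a factor $O(\log\log k)$ on $\mathcal F(\mu)$, and by at most a constant factor on $\mathcal F((\log k)^{-1/2})$.

We do not close the gap for exact generators at fixed $\mu$, and we do not claim that the dependence on $\varepsilon$ is optimal. The constants in Theorem 1 are too large for practical use.

Knowledge of $f$ changes the problem. Devroye (1989) has uniformly fast generators for Poisson offspring. Bodini and Durand (2026) sample certain first passages of a walk with known step law exactly, in a doubly logarithmic expected number of rounds. Their rounds use the count of every step type and split these counts conditionally, which a call does not allow. De, Long and Servedio (2018) obtained a doubly logarithmic lower bound of arithmetic origin for a different task, learning the law of a sum. We know of no published lower bound for the present problem. Borrowed techniques are credited where they are used.

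## 2. The size of a forest.

Put $Y=1-X$. In the spirit of Pruitt (1981), define a time scale $T(a)$ for real $a\ge1$ by
$$\frac1{T(a)}=\frac{1-m}{a}+E\min\Big(\frac{Y^2}{a^2},\frac{|Y|}a\Big).$$
Then $T$ is continuous, $1/T(1)=EY+E|Y|=2f(0)$, and

$$b/a\le T(b)/T(a)\le(b/a)^2,\qquad b\ge a\ge1.\tag{3}$$

**PROPERTY 1.** *For integers $x\ge1$ and real $A\ge1$,*
$$P\{N_x>AT(x)\}\le6/\sqrt A,\qquad P\{N_x<T(x)/A\}\le1/\sqrt A.$$

PROOF. Let $\psi=Ee^{Y/a}-1$, where $a\ge1$. For $u\le1$, the quantity $e^u-1-u$ lies between $e^{-1}\min(u^2,|u|)$ and $\min(u^2,|u|)$. Thus $1/(eT(a))\le\psi\le1/T(a)\le2$. Since $u=e^{-1/a}$ solves $u=f(u)/(1+\psi)$,
$$E(1+\psi)^{-N_x}=e^{-x/a}.$$

Take $a=x\sqrt A$. If $N_x>AT(x)\ge T(a)$, then $1-(1+\psi)^{-N_x}\ge1-e^{-1/(2e)}>1/6$. Markov's inequality gives the first bound.

For the second, let $n=T(x)/A$. If $x\ge\sqrt A$, take $a=x/\sqrt A$. Then $n\le T(a)$, and
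$$P\{N_x\le n\}\le e^{n\psi-x/a}\le e^{1-\sqrt A}\le1/\sqrt A.$$
If $x<\sqrt A$, note that $N_x\le n$ requires $x$ zeros among $X_1,\dots,X_{\lfloor n\rfloor}$. This has probability at most $nf(0)/x\le x/(2A)\le1/\sqrt A$. ∎

Next we show that the random size of $x$ further trees can be replaced by a fixed number, many times over. Let $h=\lceil k/2\rceil$ and
$$\delta(x,n)=d(N_h+n,\;N_{h+x}).$$
A pair with small $\delta$ is analogous to an almost-period of Croot and Sisask (2010). The entropy argument below is that of Kaimanovich and Vershik (1983); see also Benjamini, Duminil-Copin, Kozma and Yadin (2015).

**PROPERTY 2.** *Let $K\ge k/f(0)$. For integers $x,n\ge1$, $y\ge h$ and $M\ge0$,*
$$d(N_y+Mn,\;N_{y+Mx})\le M\delta(x,n),\qquad E\,\delta(x,N_x)^2\le\frac xk(4\log K+25).$$

PROOF. Adding an independent variable to both arguments cannot increase $d$. Hence $d(N_y+n,N_{y+x})\le\delta(x,n)$ for all $y\ge h$, and the triangle inequality gives the first claim.

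Let $H$ denote entropy. Comparing with the law $6/(\pi^2n^2)$ and using Property 1,
$$H(N_j)\le2E\log N_j+1\le2\log T(j)+25.$$
By (3), $T(h)\le K^2$. The increment $H(N_{j+1})-H(N_j)$ is the mutual information between $N_{j+1}$ and its first summand. By the data processing inequality, it is nonincreasing in $j$. Therefore
$$H(N_{h+x})-H(N_h)\le(x/h)H(N_h).$$
The left side is the Kullback-Leibler divergence of $N_h+n$ from $N_{h+x}$, averaged over $n$ distributed as $N_x$. By Pinsker's inequality, it is at least $2E\delta(x,N_x)^2$. ∎

The last ingredient concerns the Poisson sumsets studied by Pemantle, Peres and Rivin (2016) and by Brito, Fowler, Junge and Levy (2016). The case we need has a short proof.

**PROPERTY 3.** *Place independent Poisson $(4/x)$ numbers of points at $x=1,\dots,k$. With probability at least $0.56$, some subcollection has sum $k$.*

PROOF. Give each point one of four colors uniformly at random. The color sums $A_1,\dots,A_4$ are independent, with generating function $\alpha\exp(\sum_{x\le k}s^x/x)$, where $\alpha=\exp(-\sum_{x\le k}1/x)$. Thus $P\{A_i=j\}=\alpha$ for $0\le j\le k$.

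Let $Z=P\{A_1+A_2=k\mid\text{points}\}$. Given the points, the colors $\{1,2\}$ and $\{1,3\}$ define independent uniform subcollections. So
$$EZ=(k+1)\alpha^2,\qquad EZ^2=P\{A_1+A_2=A_1+A_3=k\}=(k+1)\alpha^3.$$
Hence $P\{Z>0\}\ge(k+1)\alpha\ge e^{-\gamma}>0.56$, where $\gamma$ is Euler's constant. ∎

## 3. The repetition method.

We first assemble the progeny of nearly all $k$ ancestors, using (1) and Property 3. The remaining ancestors are handled by repeating a few small samples, as Property 2 permits. Each new sample raises our bound on the remaining fraction of ancestors to the power $9/8$.

Assume for now that we know a number $K\ge\max(16,k/f(0))$. Set
$$B=10^6,\qquad\Lambda=(c_0\varepsilon^{-1}\log K)^{10},$$
where $c_0$ is a sufficiently large absolute constant. In this section, the constants in $O(\cdot)$ are absolute and do not depend on $c_0$. A pair $(x,n)$ of positive integers is *good* if
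$$T(x)/\Lambda\le n\le\Lambda T(x)\quad\text{and}\quad\delta(x,n)\le\Lambda\sqrt{x/k},$$
and *bad* otherwise. By Properties 1 and 2,

$$P\{(x,N_x)\text{ is bad}\}\le8/\sqrt\Lambda\quad\text{for every }x.\tag{4}$$

The algorithm keeps a current pair $(x,n)$, a total $N$, and a number $R$ of remaining ancestors. It uses four operations.

- **PROBE$(t)$.** Draw an integer $n\in[t,Bt]$ with probability proportional to $1/n$, call at $n$, and set $x\leftarrow n-S_n$. Repeat until $x\ge1$.
- **STEP$(y)$.** Perform PROBE$(\Lambda^2ny/x)$.
- **LOCATE$(y)$.** While $x>\Lambda^{11}y$, perform STEP$(y)$.
- **REDUCE.** With $M=\lfloor R/x\rfloor$, set $(N,R)\leftarrow(N+Mn,\;R-Mx)$.

Let $W(n)$ be the set of integers in $[\Lambda^{-106}n,\Lambda^2n]$.

```
Repetition method.
PROBE(ΛK²); LOCATE(k)
repeat                                            (a "trial")
    for each i in W(n), make Poisson(4/i) calls at i;
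        each call gives a point (i − S_i, i)
    keep the points with first coordinate in [k/Λ^41, k]
until some subcollection has first coordinates
        with sum in [k − k/Λ^40, k]
(x0, N) ← the sum of such a subcollection;  R ← k − x0
if R > k^(1/3) then
    LOCATE(k/Λ^51); REDUCE
    while x > k^(1/3) do { STEP(x^(3/2)/k^(1/2)); REDUCE }
LOCATE(1)
repeat draw i in W(n) with probability proportional to 1/i; call at i
until i − S_i = 1
(x, n) ← (1, i); REDUCE
return N
```

The subcollection is chosen by looking at first coordinates only, with ties broken at random. Trials do not change the current pair. If the number of calls reaches $\Lambda^{1/4}$, or if a probe has an empty range, the algorithm stops and returns $k$.

**PROPERTY 4.**

*(a) If $t\ge T(1)$, each call in PROBE$(t)$ succeeds with probability at least $1/60$. The resulting pair is bad with probability at most $32(1+\log(Bt))/\sqrt\Lambda$.*

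*(b) If $(x,n)$ is good and $1\le y\le x$, then STEP$(y)$ probes at some $t\ge T(1)$. If the new pair $(x',n')$ is good, then $y\le x'\le\Lambda^5\sqrt{xy}$.*

PROOF. (a) Choose $a\ge1$ with $T(a)=196t$. For integers $x\in[a,2a]$, Property 1 and (3) give $P\{t\le N_x\le Bt\}\ge1/2$. By (1),
$$\sum_{t\le n\le Bt}\frac1nP\{n-S_n\ge1\}\ge\sum_{a\le x\le2a}\frac1{2x}\ge\frac14 .$$
Since $\sum_{t\le n\le Bt}1/n\le15$, the first claim follows. Also, a given pair is returned with probability at most $(4/x)P\{N_x=n\}$, and only if $x\le Bt$. Now sum (4) over $x$.

(b) By (3), $t\ge\Lambda T(x)y/x\ge\Lambda T(y)$. Thus $T(x')\ge n'/\Lambda\ge T(y)$, and $x'\ge y$. In the other direction, $T(x')\le\Lambda Bt\le uT(x)$ with $u=\Lambda^5y/x$. By (3) again, $x'/x\le\max(u,\sqrt u)\le\Lambda^5\sqrt{y/x}$. ∎

PROOF OF THEOREM 1. We first ignore the limit on calls, and follow the algorithm until it ends or its current pair becomes bad.

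THE PROBES. As $T(k)\le K^2$, the first pair, if good, has $k\le x\le B\Lambda K^2$. Each step of LOCATE$(y)$ replaces $x/(\Lambda^{10}y)$ by at most its square root. So LOCATE takes $O(\log\Lambda)$ steps and ends with $y\le x\le\Lambda^{11}y$. At that point $\Lambda^{-23}n\le T(y)\le\Lambda n$, and (3) and Property 1 give

$$P\{N_z\notin W(n)\}\le7/\sqrt\Lambda\quad\text{for all integers }z\in[y\Lambda^{-41},y].\tag{5}$$

The test $R>k^{1/3}$ can succeed only if $k>\Lambda^{60}$, so the next LOCATE has an argument of at least one. After it, $\rho=x/k\le\Lambda^{-40}$. By Property 4(b), a pass through the while loop changes $\rho$ to $\rho'$, where

$$\rho^{3/2}\le\rho'\le\Lambda^5\rho^{5/4}\le\rho^{9/8}.\tag{6}$$

There are thus $O(\log\Lambda)$ probes in all. Since $x$ never increases, each has $t\le(K\Lambda)^{O(1)}$.

By (1) and (5), the last repeat loop takes $O(\log\Lambda)$ expected calls and returns $N_1$ conditioned to lie in $W(n)$. Its pair is bad with probability at most $16/\sqrt\Lambda$. As $\log K\le\Lambda^{1/10}$, the probability of ever having a bad current pair is
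$$O\big(\Lambda^{-1/2}\log\Lambda\,\log(K\Lambda)\big)\le\Lambda^{-1/3}.$$

THE TRIALS. A trial takes $O(\log\Lambda)$ expected calls. By (1), the kept points $(z,i)$ form a Poisson process of intensity $(4/z)P\{N_z=i\}$, restricted to $k\Lambda^{-41}\le z\le k$ and $i\in W(n)$. Define an *ideal trial* by dropping the restriction on $i$. By (5), the two can be coupled to agree except with probability $O(\Lambda^{-1/2}\log\Lambda)$.

In Property 3, the points below $k\Lambda^{-41}$ have expected sum at most $4k\Lambda^{-41}$. Their sum exceeds $k\Lambda^{-40}$ with probability at most $4/\Lambda$. Hence both ideal and actual trials succeed with probability at least $1/2$.

The expected number of calls so far is $O(\log\Lambda)$. Now restore the limit. Calls made after a bad pair contribute at most $\Lambda^{-1/3}\lceil\Lambda^{1/4}\rceil=O(1)$ to the expectation. The limit is reached without a bad pair with probability $O(\Lambda^{-1/4}\log\Lambda)$.

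THE ERROR. Use ideal trials, and condition on everything except the second coordinates of their points. The first value of $N$ is then distributed as $N_{x_0}$, where $x_0\ge h$. Everything added to it later is fixed, and the final value of $R$ is zero.

If all current pairs are good, Property 2 shows that each REDUCE adds at most $\Lambda R/\sqrt{xk}$ to the distance between $N$ and $N_{k-R}$. This is always at most $\Lambda^{-9}$:

- Before the while loop, $R\le k\Lambda^{-40}$ and $x\ge k\Lambda^{-51}$.
- In the loop, $R<\rho k$ and $x\ge\rho^{3/2}k$ by (6), which gives $\Lambda\rho^{1/4}$.
- At the end, $x=1$ and $R\le\min(k^{1/3},k\Lambda^{-40})\le\sqrt k\,\Lambda^{-10}$.

Including the exceptional events, the error is $O(\Lambda^{-1/4}\log\Lambda)$. This is at most $\varepsilon/2$ for large $c_0$.

FINDING $K$. For $t=2^{2^j}$, $j=0,1,\dots$, make a single call of PROBE$(t)$. At the first success, set $K=(Bkt/\varepsilon)^5$. By Property 4(a), the last $j$ has expectation $O(\log\log(16/f(0)))$. Also,
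$$\log\Lambda=O\big(\log c_0+j+\log\log(16k)+\log(1/\varepsilon)\big).$$

A success requires an individual without children, so it has probability at most $Btf(0)$. If $t$ leads to $K<k/f(0)$, this is at most $\varepsilon^5(Bkt)^{-4}$. These bounds sum to less than $\varepsilon/2$. The limit on calls is at most a constant times $(Bkt)^{5/2}\varepsilon^{-5}$, so such values of $t$ add only a constant to the expected cost. ∎

## 4. A lower bound for approximate generators.

In our hard laws, children come in litters of many types, and the last digits of the litter sizes are hidden. A generator can then produce a correct total only from a linear combination of the litter counts behind its calls. This reduction resembles the generic group arguments of Shoup (1997). The main step is to show that few calls leave no suitable combination.

Throughout, $k$ is large, and
$$L=\log k,\quad r=\lfloor(\log L)/20\rfloor,\quad I=4r+2,\quad J_j=L^{10^j}\quad(1\le j\le I).$$
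Note that $J_{j+1}=J_j^{10}$ and $L^{10}\le J_j\le e^{\sqrt L}$. A *type* is a pair $\tau=(j,i)$ with $1\le j\le I$ and $0\le i\le r$, and $j$ is its *level*. There are $D=I(r+1)$ types. For $\tau$ of level $j$, put
$$p_\tau=J_j/k,\qquad b_\tau=\lfloor k/(LJ_j)\rfloor.$$

Let $q=\lfloor k^{1/4}\rfloor$ and $\nu=1/(kL)$. For $\xi\in\{1,\dots,q\}^D$, set $\kappa=\nu^{-1}\sum_\tau p_\tau(q-\xi_\tau)$. We define the compound Poisson law $f_\xi$ by

$$S_n=\langle b+\xi,V\rangle+\text{Poisson}\big(G(k+\kappa)\big),\tag{7}$$

where the $V_\tau$ are Poisson $(np_\tau)$, $G$ is Poisson $(n\nu)$, and these are independent. Its mean is at most $(D+2)/L\le L^{-1/2}$. By the choice of $\kappa$, the mean does not depend on $\xi$.

We use two standard facts. A Poisson $(\lambda)$ variable has no atom larger than $\lambda^{-1/2}$. By unimodality, shifting it by one moves it by at most $\lambda^{-1/2}$ in total variation.

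For a vector $v$ of nonnegative integers, let $N(v)=k+\langle b,v\rangle$. Call $v$ *valid* if $N(v)\le2k$ and
$$|v_\tau-p_\tau N(v)|\le2L\sqrt{J_j}\quad\text{for every }j\text{ and every }\tau\text{ of level }j.$$
A valid vector has $0<v_\tau\le3J_j$ on level $j$. Put
$$\mathcal A_\xi=\{k+\langle b+\xi,v\rangle:v\text{ valid}\}.$$

**PROPERTY 5.**

*(a) Under $f_\xi$, $P\{N_k\in\mathcal A_\xi\}=1-o(1)$, uniformly in $\xi$.*

*(b) Let $j<I$. If two valid vectors agree at all types of level at most $j+1$ other than $(j,0)$, then they agree at $(j,0)$.*

PROOF. (a) Let $v$ count the litters of each type born to the $N_k$ individuals. We have $EN_k=k/(1-m)=(1+o(1))k$ and $N_k\ge k$, so $N_k\le2k$ with probability $1-o(1)$.

By Wald's identities, the total of $G$ over these individuals has mean at most $2/L$, and $E(v_\tau-p_\tau N_k)^2\le2J_j$. So, with probability $1-o(1)$, we have $N_k=k+\langle b+\xi,v\rangle$ and $|v_\tau-p_\tau N_k|\le L\sqrt{J_j}$ for all $\tau$. Then $0\le N_k-N(v)\le k^{1/4+o(1)}$, and $v$ is valid.

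(b) Call the vectors $v$ and $v'$. Agreement on level $j+1$ gives
$$|N(v)-N(v')|\le\eta:=4Lk/\sqrt{J_{j+1}}.$$
For $\tau$ of level $l\ge j+2$, validity then gives
$$b_\tau|v_\tau-v'_\tau|\le b_\tau\big(p_\tau\eta+4L\sqrt{J_l}\big)\le2\eta/L.$$
Hence
$$b_{(j,0)}\,|v_{(j,0)}-v'_{(j,0)}|\le\eta+2D\eta/L\le8Lk/J_j^5<b_{(j,0)}.\qquad∎$$

The last term of (7) keeps very long calls from revealing $\xi$. Say that a call is *clear* if $G=0$. Let $\sigma=q\sum_\tau p_\tau$. A *modified call* returns (7) if it is clear. Otherwise it returns
$$\langle b,V\rangle+\text{Poisson}(Gk)+\lfloor n\sigma\rfloor,$$
which does not involve $\xi$.

**PROPERTY 6.** *Uniformly in $n$ and $\xi$, a call and a modified call are within distance $k^{-1/4+o(1)}$.*

PROOF. Write (7) as $\langle b,V\rangle+\text{Poisson}(Gk)+Z$, where $Z=\langle\xi,V\rangle+\text{Poisson}(G\kappa)$. Then $EZ=n\sigma$ and
$$\operatorname{Var}Z=n\sum_\tau p_\tau\xi_\tau^2+n\nu(\kappa+\kappa^2)\le n\nu\,k^{1/2+o(1)}.$$
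Conditioning on $V$, $G$ and $Z$ bounds the distance by
$$E\big[\,|Z-\lfloor n\sigma\rfloor|\,(Gk)^{-1/2};\;G\ge1\big].$$
Apply the Cauchy-Schwarz inequality and $E[1/G;\,G\ge1]\le\min(1,2/(n\nu))$. ∎

Now run any generator with modified calls, and interrupt it if it asks for more than $r$. Let $V^t$ be the vector $V$ of call $t$ if that call is made and is clear. Otherwise let $V^t=0$.

**PROPERTY 7.** *Uniformly in $\xi$ and in the generator, with probability $1-o(1)$ the real span of $V^1,\dots,V^r$ contains no valid vector.*

PROOF. For a clear call $t$ at $n$, let $\ell_t$ be the least $j$ with $nJ_j/k\ge L^2$. Put $\ell_t=I+1$ if there is none. Say that a clear call is *$j$-long* if $\ell_t<j$. We exclude three events, for all $j\le I-2$ and $t\le r$.

A. *A clear call has a nonzero count on a level $l\le\ell_t-2$.* Such a count has mean less than $L^2J_l/J_{l+1}\le L^{-2}$. The total probability is at most $rD/L^2$.

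B. *A pivot matrix is singular.* Give each $j$-long call $u$ the pivot type $(\ell_u,u)$. The pivot matrix for $(j,t)$ has the entries $V^u_{(\ell_w,w)}$, where $u$ and $w$ range over the $j$-long calls up to $t$.

When a $j$-long call $t$ is added, the new determinant is affine in $V^t_{(\ell_t,t)}$. Its slope is the previous determinant, taken to be one for the empty matrix. Given the past, the value of $G$ and the other counts of call $t$, this entry is Poisson with mean at least $L^2$. The total probability is thus at most $rI/L$.

C. *The following all hold.* Call $t$ is $j$-long, the pivot matrix for $(j,t)$ is nonsingular, and

$$\prod_u4J_{\ell_u}\le J_j^{1/4}.\tag{8}$$

Moreover, some valid $v$ agrees on the levels up to $j+1$ with a real combination $\sum_uc_uV^u$ in which $c_t\ne0$. In both the product and the sum, $u$ ranges over the $j$-long calls up to $t$.

To bound the probability of C, condition on the past, on $G$ for call $t$, and on all counts of call $t$ except the one at $(j,0)$. This decides the first three conditions. By (8), the values of $v$ at the pivots can be chosen in at most $J_j^{1/4}$ ways. Each choice determines the $c_u$, and hence all coordinates of $v$ on the levels up to $j+1$, other than $(j,0)$. By Property 5(b), at most one value of $v_{(j,0)}$ is then possible. Since $c_t\ne0$, at most one value of $V^t_{(j,0)}$ is possible.

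This count is Poisson with mean at least $J_j/J_{j-1}=J_j^{9/10}$. So the probability is at most $J_j^{1/4-9/20}\le L^{-2}$ for each $(j,t)$. All three events together have probability $o(1)$.

Next we find a level $j\le I-2$ such that
$$\text{no }\ell_t\text{ lies in }\{j,j+1,j+2\},\qquad\sum_{t:\,\ell_t<j}10^{\ell_t-j}\le\frac18.$$
The first condition excludes at most $3r$ levels. The sums in the second add up, over all $j$, to at most $r/9$, so it excludes fewer than $r$ levels. As $I-2=4r$, such a level exists. Since $4J_l\le J_l^2$, it satisfies (8) for every $t$.

Suppose that A and B do not occur and that $v=\sum_tc_tV^t$ is valid. On the levels up to $j+1$, only $j$-long calls contribute to this sum. Since $v$ is positive there, some $j$-long call has $c_t\ne0$. Event C occurs for the last such call. ∎

PROOF OF THEOREM 2. Take $\xi$ uniformly at random, and let $U=J_I^2$. A call at $n>kL^2$ is clear with probability at most $e^{-L}$. A call at $n\le kL^2$ has a count above $U$ with probability at most $DL^2/J_I$. So, with probability $1-o(1)$, all entries of all $V^t$ are at most $U$. The same bound holds for valid vectors.

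Fix the generator's random choices. Also fix the variables $V$, $G$ and Poisson$(Gk)$ for every possible call at every time. These are independent of $\xi$, and the modified run is now a function of $\xi$.

Consider integer vectors $v^1,\dots,v^r,v\in[0,U]^D$, with $v$ outside the span of the $v^t$. Let $\Xi$ be the set of $\xi$ for which $V^t=v^t$ for all $t$ and the output is $k+\langle b+\xi,v\rangle$. By Cramer's rule, there is an integer vector $w$ with
$$\langle w,v^t\rangle=0\text{ for all }t,\qquad\langle w,v\rangle\ne0,\qquad\|w\|_\infty\le(rU)^r.$$

Suppose that $\xi\in\Xi$, and add a nonzero integer multiple of $w$ to $\xi$. By induction over the calls, no answer changes, so the output does not change. But $\langle b+\xi,v\rangle$ does change. Thus $\Xi$ meets each line $\xi+\mathbb Zw$ at most once. At most $D\|w\|_\infty q^{D-1}$ such lines meet $\{1,\dots,q\}^D$. Summing over all choices of the vectors, the total probability of the sets $\Xi$ is at most
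$$(U+1)^{D(r+1)}\,D\,(rU)^r/q=k^{-1/4+o(1)}.$$

Together with Properties 6 and 7, this shows that with actual calls,
$$P\{\text{at most }r\text{ calls, and the output is in }\mathcal A_\xi\}=o(1)$$
on average over $\xi$. The same bound therefore holds for some fixed $\xi$. Comparison with Property 5(a) proves the theorem. ∎

## 5. A lower bound for exact generators.

The repetition method uses one answer a very large number of times. An exact generator cannot do so. The proof compares orders of vanishing, a device familiar from Bernoulli factories (Keane and O'Brien, 1994). Yan, Liu, Chen, Kawaguchi and Lee (2027) use it in a similar way for sampling powers of a distribution.

**PROPERTY 8.** *Let a generator be exact on $\mathcal F(\mu)$ for some $\mu>0$. Suppose that, with positive probability, it receives the answers $s_1,\dots,s_R$ and returns $N$. Then $N-k=\sum_tc_ts_t$ for some nonnegative integers $c_t$ with $\sum_tc_t\le R$.*

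PROOF. Fix arguments $n_1,\dots,n_R$ with which this run has positive probability. Under any offspring law, its probability is $w\prod_tP\{S_{n_t}=s_t\}$, where $w>0$ does not depend on the law.

Put mass $\eta$ on each distinct positive value among the $s_t$, and the remaining mass on zero. For small $\eta$ this law is in $\mathcal F(\mu)$, and the run has probability $\Omega(\eta^R)$. If no representation of the stated kind exists, then
$$P\{N_k=N\}\le P\{S_N=N-k\}=O(\eta^{R+1}).$$
This contradicts exactness as $\eta\downarrow0$. ∎

PROOF OF THEOREM 3. Let
$$L=\log k,\quad r=\Big\lfloor\frac L{50\log L}\Big\rfloor,\quad Q=\lfloor\sqrt k\rfloor,\quad\lambda=k^{-3/4},\quad\Delta=k^{9/10}.$$
Define $f$ by $S_n=A_n+QZ_n$, where $A_n$ is Poisson $(\lambda n)$ and
$$Z_n=\sum_{i=1}^Qi\cdot\text{Poisson}\Big(\frac n{L^2Qi^2}\Big),$$
with all the Poisson variables independent. The mean of $QZ_n$ lies in $[n/L^2,n/L]$, and its variance is at most $nk/L^2$. In particular, $m\le2/L$. The term $A_n$ records an approximation of $n$ in the residue of $S_n$ modulo $Q$.

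A NECESSARY CONDITION. Let call $t\le r$ be made at $n_t$, with answer $s_t$. Put $x_t=n_t-s_t$ if the call is made and $n_t\le kL^3$. Otherwise put $x_t=0$. By Chebyshev's inequality, the following all hold with probability $1-o(1)$.

- Each of these calls with $n_t>kL^3$ has $s_t>k$. The failure probability is at most $4/L$ per call.
- Each of the others has $|A_{n_t}-\lambda n_t|\le k^{1/7}$.
- The output $N$ is at most $2k$, and the residue of $N-k$ modulo $Q$ is within $k^{1/7}$ of $\lambda N$.

The last statement holds for $N_k$ because $EN_k=(1+o(1))k$ and, by Wald's identity, $E(A_{N_k}-\lambda N_k)^2\le2k^{1/4}$. It holds for the output by exactness.

Suppose in addition that at most $r$ calls are made, and take $c_t$ from Property 8. If $c_t>0$, then $s_t\le k$, so $n_t\le kL^3$. Hence $\sum_tc_tA_{n_t}<Q$, and this sum is the residue of $N-k$ modulo $Q$. It follows that

$$\Big|k-\sum_tc_tx_t\Big|=\Big|N-\sum_tc_tn_t\Big|\le(r+1)k^{1/7}/\lambda\le\Delta.\tag{9}$$

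We show that (9) is unlikely.

ONE CALL. Let $n\le kL^3$ and $\theta=n/(L^2Q)$, so that $\theta\le2LQ$. For $1/Q\le|u|\le\pi$, the terms with $i\le\pi/|u|$ give
$$\sum_{i\le Q}\frac{1-\cos iu}{i^2}\ge\frac{2|u|}{\pi^2}.$$
By Fourier inversion, every atom of $Z_n$ is at most $1/(\pi Q)+\pi/(2\theta)\le L^3Q/n$.

Let $x=n-S_n$, let $1\le c\le r$, and let $\Delta\le u\le|z|/2$. The atom bound, and Markov's inequality with $E|x|\le2n$, give

$$P\{|z-cx|\le u\}\le\min\Big(\frac{3uL^3}{cn},\frac{4cn}{|z|}\Big)\le L^2\sqrt{u/|z|}.\tag{10}$$

Put $\varphi(z)=\max(|z|,\Delta)^{-1/4}$. For $w\ge2$, the inequality $\varphi(z-cx)\ge w\varphi(z)$ requires $u=|z|/w^4\ge\Delta$ and $|z-cx|\le u$. By (10), it has probability at most $L^2/w^2$. Integrating over $w$,
$$E\varphi(z-cx)\le2L\,\varphi(z)\quad\text{for all real }z.$$
This is trivially true also when $c=0$ or $x$ is set to zero.

ALL CALLS. Fix $(c_1,\dots,c_r)$ and condition successively on the calls. We obtain
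$$E\varphi\Big(k-\sum_tc_tx_t\Big)\le(2L)^rk^{-1/4}.$$
By Markov's inequality, $|k-\sum_tc_tx_t|\le\Delta$ has probability at most $(2L)^rk^{-1/40}$. There are at most $4^r$ nonnegative integer vectors with $\sum_tc_t\le r$, and
$$(8L)^rk^{-1/40}\le k^{1/50-1/40+o(1)}\to0.$$
Hence the generator stops within $r$ calls with probability $o(1)$. ∎
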